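\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{remark}[thrm]{Remark}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}

\title{A Short Proof of Grabchak's Limit Theorems for Positive and Discrete Tempered Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a distribution on $[0,\infty)$ whose tail is regularly varying with index $-\alpha$, $0<\alpha<1$, and reweight it by a bounded, almost everywhere continuous tempering function acting on a growing scale. Grabchak showed that normalized sums of independent samples converge in distribution to a positive tempered stable law when this scale is asymptotically proportional to that of the sum. He also treated two boundary regimes and a discrete analogue. We derive all of these limit theorems from one change of variables and dominated convergence. No limit theory for triangular arrays is used, and nothing about regular variation is assumed beyond its definition.
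\end{abstract}

\section{Introduction}

Tempered stable distributions model quantities that follow a power law over a wide range, but not indefinitely. They go back to Tweedie (1984) \cite{Tweedie}, and general classes were developed in \cite{Rosinski} and \cite{RS}. For count data, the role of the stable laws is played by the discrete stable laws of Steutel and van Harn (1979) \cite{SvH79}. Grabchak (2017) \cite{Grabchak} defined a general tempered version of these. He then proved that positive tempered stable (PTS) and discrete tempered stable (DTS) distributions are limits of sums of independent and identically distributed (iid) random variables whose regularly varying tails have been tempered. Earlier results on the Tweedie and Poisson-Tweedie families are in \cite{GM} and \cite{JK}.

The only proof of Grabchak's theorems that we know of is the original one. It first establishes a convergence criterion for triangular arrays, by cutting the summands at a level $\epsilon$ and applying a Portmanteau theorem for unbounded measures. It then checks the criterion, using Karamata's theorem on truncated moments for the small summands and an extended continuous mapping theorem for the large ones. These steps are Proposition 12, Lemma 13, and Lemma 14 of \cite{Grabchak}. Chakrabarty and Meerschaert \cite{CM} follow a similar plan for a different, multivariate, tempering scheme.

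In this paper we give a proof that needs none of these steps. The function $b$ that defines the norming constants is also the tail quantile function of the \emph{untempered} distribution. We substitute $x=b(n/u)$ in the Laplace transform of one summand and keep the tempering function as a weight. The result is an integral with respect to Lebesgue measure, whose integrand converges almost everywhere and is bounded by a fixed integrable function. Small and large summands, the three regimes, and the discrete case are thus all handled by one limit. The outside results that we use are dominated convergence and the continuity theorems for Laplace transforms and generating functions.

The tools are classical. Quantile functions and order statistics were used to prove convergence to stable laws by Simons and Stout \cite{SS}, by LePage, Woodroofe, and Zinn \cite{LWZ}, and by Cs\"org\H{o}, Cs\"org\H{o}, Horv\'ath, and Mason \cite{CCHM}. Trading weak convergence for pointwise convergence of quantiles is the idea behind Skorokhod's representation on the line. Our dominating function comes from a form of Potter's bound \cite{BGT}, which we prove directly. What we add is the observation that the quantiles of the untempered law settle the tempered problem as well, with no truncation.

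We use the following notation. Let $\mathbb R_+=[0,\infty)$ and $\mathbb Z_+=\{0,1,2,\dots\}$, let $x\wedge y$ be the minimum of $x$ and $y$, and let $\cond$ stand for convergence in distribution. An eventually positive function $f$ belongs to $RV_\beta$ if $f(xt)/f(t)\to x^\beta$ as $t\to\infty$ for each $x>0$. Throughout, $\alpha\in(0,1)$.

\section{Positive Stable and Tempered Stable Distributions}

We recall the limit laws in the form used in \cite{Grabchak}, where the definition follows \cite{RS}.

\begin{defn}
A tempering function is a bounded Borel function $q:\mathbb R_+\to\mathbb R_+$ such that $q(x)\to1$ as $x\downarrow0$. For $\eta\ge0$, $PTS_\alpha(q,\eta)$ is the infinitely divisible distribution on $\mathbb R_+$ with Laplace transform
\begin{equation}\label{eq: PTS}
\exp\left\{-\eta\int_0^\infty\left(1-e^{-zx}\right)q(x)x^{-1-\alpha}\rd x\right\},\qquad z\ge0.
\end{equation}
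\end{defn}

The choice $q\equiv1$ gives the positive stable distribution $PS_\alpha(\eta)$, and $q(x)=e^{-ax}$ with $a>0$ gives a Tweedie distribution. We identify limits by the continuity theorem: if the Laplace transforms of a sequence of distributions on $\mathbb R_+$ converge at every $z\ge0$ to that of a distribution $\nu$, then the sequence converges weakly to $\nu$. See Section XIII.1 in Volume II of \cite{Feller}.

\section{Discrete Stable and Tempered Stable Distributions}

On $\mathbb Z_+$, multiplication by $\gamma\in[0,1]$ is replaced by the thinning operation of \cite{SvH79}. Given $X$, the random variable $\gamma\circ X$ is binomial with parameters $X$ and $\gamma$. Its probability generating function (pgf) is therefore
\begin{equation}\label{eq: thin}
\rE\left[s^{\gamma\circ X}\right]=\rE\left[(1-\gamma(1-s))^X\right],\qquad s\in[0,1].
\end{equation}

\begin{defn}[\cite{Grabchak}]
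$DTS_\alpha(q,\eta)$ is the mixed Poisson distribution whose random mean has distribution $PTS_\alpha(q,\eta)$. Equivalently, its pgf at $s\in[0,1]$ is \eqref{eq: PTS} evaluated at $z=1-s$.
\end{defn}

The choice $q\equiv1$ gives the discrete stable distribution $DS_\alpha(\eta)$. The continuity theorem also holds for distributions on $\mathbb Z_+$, with pgfs on $[0,1]$ in place of Laplace transforms. See Section XI.6 in Volume I of \cite{Feller}.

\section{Main Results}

Fix a probability measure $\mu$ on $\mathbb R_+$ whose tail $s\mapsto\mu((s,\infty))$ belongs to $RV_{-\alpha}$. For $s,t>0$ set
$$
V(s)=\frac{1}{\mu((s,\infty))},\qquad b(t)=\inf\{s>0:V(s)>t\},\qquad a_n=\frac1{b(n)}.
$$
Both $V$ and $b$ are finite, nondecreasing, and tend to infinity, and $V\in RV_\alpha$. Fix also a tempering function $q$. The tempered version of $\mu$ at scale $\ell\in(0,\infty)$ is
$$
\mu_\ell(\rd x)=c_\ell\, q_\ell(x)\mu(\rd x),\qquad\mbox{where } q_\ell(x)=q(x/\ell)
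$$
and $c_\ell$ makes the total mass equal to one. By bounded convergence, $c_\ell$ is well defined for large $\ell$ and
\begin{equation}\label{eq: kappa}
\lim_{\ell\to\infty}c_\ell=\kappa:=\frac{1}{q(0)\mu(\{0\})+\mu((0,\infty))}.
\end{equation}
In particular, $\kappa=1$ whenever $q(0)=1$ or $\mu(\{0\})=0$. Below we ignore the finitely many $n$ for which $b(n)\le1$ or $c_{\ell_n}$ is undefined.

The following are Theorems 7 and 11 of \cite{Grabchak}.

\begin{thrm}\label{thrm: pos}
Let $\ell_n\to\infty$, let $X_{n1},\dots,X_{nn}\iid\mu_{\ell_n}$, and set $S_n=\sum_{i=1}^nX_{ni}$. Suppose that $a_n\ell_n\to c\in[0,\infty]$.
\begin{enumerate}
\item If $0<c<\infty$ and the set $D$ of discontinuities of $q$ is Lebesgue null, then $a_nS_n\cond PTS_\alpha(q_c,\kappa\alpha)$.
\item If $c=\infty$, then $a_nS_n\cond PS_\alpha(\kappa\alpha)$.
\item If $c=0$ and $q(x)\to\zeta$ as $x\to\infty$, then $a_nS_n\cond PS_\alpha(\kappa\alpha\zeta)$.
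\end{enumerate}
\end{thrm}

\begin{thrm}\label{thrm: disc}
Suppose, in addition, that $\mu(\mathbb Z_+)=1$. In the three cases of Theorem \ref{thrm: pos}, the thinned sum $a_n\circ S_n$ converges in distribution to $DTS_\alpha(q_c,\kappa\alpha)$, $DS_\alpha(\kappa\alpha)$, and $DS_\alpha(\kappa\alpha\zeta)$, respectively.
\end{thrm}

Both theorems are proved in Section \ref{sec: proofs}. The classical limit theorems for untempered sums are the special case $q\equiv1$, and they are not used in the proof.

\begin{remark}
Our statements differ from those printed in \cite{Grabchak} in three small ways.

First, the condition on $D$ is imposed there in all three cases, while we need it only in the first.

Second, it is taken for granted there that $c_\ell\to1$, i.e.\ that $\kappa=1$, and then our limits are exactly those of \cite{Grabchak}. Since the definition of a tempering function leaves $q(0)$ free, the factor $\kappa$ is needed in general. For instance, $\mu(\{0\})=1/2$ and $q=1_{(0,\infty)}$ give $\kappa=2$.

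Third, the theorems are displayed there with the symbol for convergence in probability, although the limits are distributions and what is proved is convergence in distribution. The latter is the correct reading: the rows of the array may be independent, and independent random variables can converge in probability only to a constant.
\end{remark}

\section{Proofs}\label{sec: proofs}

We need three standard properties of $b$. The first is the quantile transform, and the other two are forms of Theorems 1.5.12 and 1.5.6 in \cite{BGT}. We include their proofs so that the whole argument is on the page.

\begin{lemma}\label{lemma: b}
\begin{enumerate}
\item[(i)] If $U$ is uniform on $(0,1)$, then $b(1/U)$ has distribution $\mu$.
\item[(ii)] $b\in RV_{1/\alpha}$.
\item[(iii)] There are $p>1$ and $T\ge2$ such that $b(n/u)\le (T/u)^p\,b(n)$ whenever $T\le u\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
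Since $V$ is nondecreasing, for $s,t>0$ we have
\begin{equation}\label{eq: inverse}
b(t)<s\ \Longrightarrow\ V(s)>t\ \Longrightarrow\ b(t)\le s.
\end{equation}

(i) For $s>0$ we have $P(V(s)>1/U)=\mu([0,s])$, so \eqref{eq: inverse} gives
$$
P(b(1/U)<s)\le\mu([0,s])\le P(b(1/U)\le s).
$$
The two distribution functions thus agree outside a countable set, and by right continuity they agree everywhere.

(ii) Let $x>0$ and $r>1$. For large $t$, \eqref{eq: inverse} gives $V(b(t)/r)\le t<V(rb(t))$. Divide by $V(xb(t))$ and use $V\in RV_\alpha$. As $r>1$ is arbitrary, we get $V(xb(t))/t\to x^\alpha$. Now let $\lambda>0$. By \eqref{eq: inverse} again, for large $t$ we have $b(\lambda t)\le xb(t)$ if $x^\alpha>\lambda$, and $b(\lambda t)\ge xb(t)$ if $x^\alpha<\lambda$. Hence $b(\lambda t)/b(t)\to\lambda^{1/\alpha}$.

(iii) Since $\alpha<1$, we can fix $p\in(1,1/\alpha)$. By (ii) there is a $T\ge2$ such that $b(t/2)\le2^{-p}b(t)$ for all $t\ge T$. Given $T\le u\le n$, take the integer $k\ge1$ with $2^{k-1}T\le u<2^kT$. Then $u\ge2^k$, and the numbers $n,n/2,\dots,n/2^{k-1}$ are all at least $T$. Therefore
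\[
b(n/u)\le b(n/2^k)\le2^{-kp}\,b(n)\le(T/u)^p\,b(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thrm: pos} and \ref{thrm: disc}]
Set $q_\infty\equiv1$ in Case 2 and $q_0\equiv\zeta$ in Case 3. Let $z_n\to z$ in $\mathbb R_+$, and write $y_n(u)=b(n/u)/b(n)$. By Lemma \ref{lemma: b}(i) we may substitute $x=b(n/u)$, with $u$ uniform on $(0,n)$, to get
\begin{align}
I_n:=n\,\rE\left[1-e^{-z_na_nX_{n1}}\right]
&=c_{\ell_n}\,n\int_{\mathbb R_+}\left(1-e^{-z_na_nx}\right)q(x/\ell_n)\,\mu(\rd x)\nonumber\\
&=c_{\ell_n}\int_0^n\left(1-e^{-z_ny_n(u)}\right)q\left(\frac{y_n(u)}{a_n\ell_n}\right)\rd u.\label{eq: key}
\end{align}

By Lemma \ref{lemma: b}(ii), $y_n(u)\to u^{-1/\alpha}$ for every $u>0$. It follows that
$$
q\left(\frac{y_n(u)}{a_n\ell_n}\right)\to q_c(u^{-1/\alpha})\qquad\mbox{for almost every } u>0.
$$
Indeed, in Case 1 this holds unless $u^{-1/\alpha}/c\in D$, which excludes a null set of $u$. In Case 2 the argument of $q$ is eventually positive and tends to $0$, and in Case 3 it tends to $\infty$.

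Next, $q$ and $\{z_n\}$ are bounded, and $1-e^{-v}\le1\wedge v$ for $v\ge0$. So, by Lemma \ref{lemma: b}(iii), the integrand in \eqref{eq: key} is at most a fixed multiple of $1\wedge(T/u)^p$, which is integrable on $(0,\infty)$. Dominated convergence, \eqref{eq: kappa}, and the substitution $u=x^{-\alpha}$ now give
\begin{align*}
I_n&\to\kappa\int_0^\infty\left(1-e^{-zu^{-1/\alpha}}\right)q_c(u^{-1/\alpha})\,\rd u\\
&=\kappa\alpha\int_0^\infty\left(1-e^{-zx}\right)q_c(x)x^{-1-\alpha}\rd x=:\psi(z).
\end{align*}
Since the summands are iid,
\begin{equation}\label{eq: limit}
\rE\left[e^{-z_na_nS_n}\right]=\left(1-\frac{I_n}{n}\right)^n\to e^{-\psi(z)}.
\end{equation}
By \eqref{eq: PTS}, in each of the three cases $e^{-\psi}$ is the Laplace transform of the limit stated in Theorem \ref{thrm: pos}. Taking $z_n=z$ proves that theorem.

For Theorem \ref{thrm: disc}, fix $s\in[0,1]$ and take $z_n=-a_n^{-1}\log(1-a_n(1-s))$, a substitution that also underlies Lemma 9 of \cite{Grabchak}. Since $a_n\to0$, we have $z_n\to1-s$. By \eqref{eq: thin}, the left side of \eqref{eq: limit} is now $\rE[s^{a_n\circ S_n}]$, and its limit $e^{-\psi(1-s)}$ is the required pgf.
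\end{proof}

\end{document}
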